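# Sharp rates for the structure-adaptive Benjamini–Hochberg algorithm under Gaussian dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The structure-adaptive Benjamini–Hochberg algorithm (SABHA) of Li and Barber learns p-value weights from the data that it then tests. The resulting excess false discovery rate (FDR) is governed by the Rademacher complexity $r$ of the class of weights. For Gaussian copulas with bounded condition number, the known bound on the excess is $\sqrt{r/c}$ times a logarithmic factor, provided that a fraction $c$ of the hypotheses is rejected. We determine the exact polynomial order of the worst-case excess. For arbitrary weights, we remove the logarithm and replace the condition number by the largest eigenvalue. Our main result concerns z-tests with weights learned from censored p-values, as in the implementations of Li and Barber. For fixed $c$, the excess is then essentially linear in $r$. It vanishes once $r$ is polynomially smaller than $c^{\rho^2}$, where $\rho<1$ bounds the multiple correlation of each null statistic with the others. Lower bounds match both results in the exponent. For ordered, grouped and low total variation structure, we obtain FDR at most $\alpha+o(1)$ with no assumption on the number of discoveries.

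## 1 Introduction

When many hypotheses are tested together, the signals often follow a pattern: they come early in a list, gather in certain groups, or cluster in space. A procedure that learns this pattern can gain power, but it may also fit the noise. Li and Barber [14] quantified this risk for SABHA through the Rademacher complexity $r$ of the available weights.

Their guarantee weakens considerably when the $n$ p-values are dependent. Under independence, their bound on the excess FDR is linear in $r$, however few discoveries are made. Under a Gaussian copula it involves $\sqrt r$, and it is informative only when there are many more than $nr$ discoveries. Even for the simplest classes of weights, this requires more than $\sqrt n$ discoveries.

This paper determines how much of that loss is real. If the weights may inspect the small p-values, the square root cannot be avoided. If those p-values are censored, the weights can learn about them only through correlated statistics, and much stronger bounds hold. In both cases we find the exact exponent of the worst-case excess FDR, without changing the procedure.

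**Outline** Section 2 reviews earlier work and recalls SABHA. Section 3 states the upper bounds and their sharpness, and Section 4 treats particular structures. Section 5 proves the main upper bounds, and Section 6 concludes. The Appendix contains a Gaussian calculation, the lower bounds, and the proofs for Section 4.

## 2 Method

### 2.1 Background: FDR control with learned weights

Let $P_1,\dots,P_n$ be p-values and let $\mathcal H_0\subseteq[n]$ be the set of nulls. The false discovery proportion (FDP) is the fraction of rejections that are nulls, with $0/0=0$. Its expectation is the FDR [4].

**Independent p-values** For SABHA at level $\alpha$, Li and Barber [14, Theorem 1] state a bound of the form $\alpha(1+O(r))$. Later methods achieve exact control by changing how the data are used. These include masking (Lei and Fithian [13]), cross-weighting (Ignatiadis and Huber [10]), and leave-one-out constructions (Zhao and Zhou [20]; Ignatiadis et al. [11]).

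**Dependent p-values** Even the unweighted Benjamini–Hochberg (BH) procedure can exceed its level for correlated Gaussian tests (Dobriban [7]; Lei [12]). Wei [18] bounds its FDR by $O(\alpha\log(1/\alpha))$ under any Gaussian correlation, and allows fixed weights. Fithian and Lei [9] recalibrate the procedure using knowledge of the dependence, while Oh [16] learns weights from separate data. Cai et al. [5] and Zhang and Chen [19] give asymptotic results for particular weight estimators, under conditions that ensure many discoveries.

For a general class of weights learned from the tested p-values, the best finite-sample bound we know remains [14, Theorem 2]. Write $\widehat k$ for the number of rejections. If the weights and the condition number of the Gaussian copula are bounded, that theorem gives
$$
\mathrm{FDR}\le\alpha+O\Big(\sqrt{r/c}\cdot\operatorname{polylog}n\Big)+\Pr(\widehat k<cn).\tag{1}
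$$

### 2.2 The SABHA procedure

Fix $\alpha,\tau\in(0,1)$ and a set $\mathcal Q\subseteq(0,1]^n$ containing $\mathbf 1_n$. Given $\widehat q=\widehat q(P)$, put $\widehat x_i=1/\widehat q_i$ and
$$
t(k)=\frac{\alpha k}{n},\qquad N(k)=\#\{i:P_i\le (t(k)\widehat x_i)\wedge\tau\},\qquad \widehat k=\max\{0\le k\le n:N(k)\ge k\}.
$$
SABHA rejects the $\widehat k$ hypotheses counted by $N(\widehat k)$.

## 3 False discovery control results

We use the two conditions on the weights from [14]. The first is always assumed:
$$
\widehat q\in\mathcal Q,\quad\text{and either}\quad\sum_i\frac{\mathbb 1\{P_i>\tau\}}{\widehat q_i(1-\tau)}\le n\quad\text{or}\quad\widehat q=\mathbf 1_n.\tag{2}
$$
The second is censoring:
$$
\widehat q\text{ is a function of }(P_i\mathbb 1\{P_i>\tau\})_{i\in[n]}.\tag{3}
$$
The likelihood and step-function estimators in [14] satisfy both.

Let $\xi$ be a vector of independent uniform signs, and define
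$$
\mathrm{Rad}(\mathcal A)=\frac1n\mathbb E\sup_{x\in\mathcal A}|\langle x,\xi\rangle|,\qquad \mathcal Q_{\rm inv}=\{(q_i^{-1})_i:q\in\mathcal Q\},\qquad r=\mathrm{Rad}(\mathcal Q_{\rm inv}).
$$
Since $\mathbf 1_n\in\mathcal Q$, Khintchine's inequality gives $r\ge(2n)^{-1/2}$. Our model is
$$
P_i=f_i(Z_i),\quad Z\sim\mathcal N(0,\Sigma),\qquad \Pr(P_i\le u)\le u\ \text{ for all }i\in\mathcal H_0,\ u\ge0,\tag{4}
$$
where $\Sigma$ is a correlation matrix. The $f_i$ are measurable and need not be monotone.

### 3.1 FDR control with arbitrary weights

We first improve (1) under weaker assumptions than those of [14].

**Theorem 1.** *Assume (2) and (4), and let $\lambda$ be the largest eigenvalue of $\Sigma_{\mathcal H_0,\mathcal H_0}$. There is a universal constant $C$ such that, for every $c\in(0,1]$,*
$$
\mathrm{FDR}\le\alpha\left[1+\frac{C}{1-\tau}\sqrt{\frac{\sqrt\lambda\, r}{\alpha c}}\right]+\Pr(0<\widehat k<cn).
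$$

This bound has no logarithm, needs no lower bound on $\widehat q$, and allows $\Sigma$ to be singular.

### 3.2 FDR control with censored weights

Now suppose that the nulls are tested by z-tests. With $\bar\Phi$ denoting the standard normal upper tail, assume that for each $i\in\mathcal H_0$,
$$
\text{either }P_i=\bar\Phi(Z_i+\mu_i)\text{ with }\mu_i\le0,\quad\text{or }P_i=2\bar\Phi(|Z_i|).\tag{5}
$$
The non-null $f_i$ remain arbitrary. Assume also that, for some $\kappa\ge1$ and $\rho\in[0,1)$,
$$
\Sigma\text{ has condition number at most }\kappa,\qquad 1-1/(\Sigma^{-1})_{ii}\le\rho^2\ \text{ for all }i\in\mathcal H_0.\tag{6}
$$
Thus $\rho^2$ bounds the fraction of the variance of a null statistic that is explained by the other statistics. By Kantorovich's inequality, $(\Sigma^{-1})_{ii}\le(\kappa+1)^2/(4\kappa)$, so we may always take $\rho=(\kappa-1)/(\kappa+1)$.

The following is our main result.

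**Theorem 2.** *Assume (2)–(6) and $\mathcal Q\subseteq[\epsilon,1]^n$ with $\epsilon>0$. Choose*
$$
\theta\in(0,1),\qquad\beta>\frac{\theta\rho^2}{1-\theta+\theta\rho^2}.
$$
*There is a constant $C$, depending only on $\tau,\epsilon,\kappa,\rho,\theta,\beta$, such that for every $c\in(0,1]$,*
$$
\mathrm{FDR}\le\alpha\left[1+C\,\frac{r^\theta}{(\alpha c)^\beta}\right]+\Pr(0<\widehat k<cn).
$$
*If $\alpha\le\epsilon\tau/2$, the bound also holds with $\theta=\beta=1$.*

For fixed $c$, taking $\theta$ near one replaces the square root in (1) by an essentially linear rate. When $\alpha\le\epsilon\tau/2$, the rate is linear.

Taking $\theta$ near zero shows that the excess vanishes when $c\to0$ and $r\le c^{\rho^2+\delta}$ for some $\delta>0$. By comparison, (1) needs $r\ll c$. The probability term is zero at $c=1/n$, so
$$
r\le n^{-\rho^2-\delta}\quad\Longrightarrow\quad\mathrm{FDR}\le\alpha+o(1),
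$$
uniformly over all configurations of signals, including the global null. For example, AR(1) statistics with lag-one correlation $1/2$ have $\rho^2=0.4$. The conclusion then covers every class with $r=O(n^{-1/2})$.

**Comments on assumptions** Some restriction such as (5) is necessary, even under independence. Take $\tau=1/2$ and $\alpha\le1/12$, and let half the p-values be non-nulls equal to $1/2$. For independent uniforms $U_i$, let a null p-value equal $U_i$ if $U_i\le n^{-1/2}$, and $1$ otherwise. Set $\widehat q_i=1/3$ on the nulls below $\tau$, provided there are at most $\sqrt n$ of them, and set $\widehat q_i=1$ otherwise. Then (2)–(4) hold and $r\le3/\sqrt n$, but the leave-one-out identity (12) below gives $\mathrm{FDR}\to3\alpha/2$. The independent case in the arXiv text of [14] therefore also needs more than super-uniformity.

### 3.3 Sharpness of the bounds

Fix $\tau=1/2$, $\epsilon=1/3$, $\alpha\in(0,1/12]$, $\kappa>1$, $a\in(0,1/2]$ and $b\in(0,1]$. Put $\rho=(\kappa-1)/(\kappa+1)$. Consider all models and weight rules that satisfy (2), (4)–(6), $\mathcal Q\subseteq[\epsilon,1]^n$, and
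$$
r\le5n^{-a},\qquad\widehat k\ge n^{1-b}\text{ almost surely}.
$$
Let $\mathcal E_n$ be the supremum of $\mathrm{FDR}-\alpha$ over this family. Let $\mathcal E_n^{\rm cens}$ be the supremum when (3) is also imposed.

**Theorem 3.** *As $n\to\infty$, we have $\mathcal E_n=n^{-(a-b)_+/2+o(1)}$ and $\mathcal E_n^{\rm cens}=n^{-\gamma+o(1)}$, where*
$$
\gamma=\begin{cases}0,&a\le\rho^2b,\\[2pt] \dfrac{(\sqrt a-\rho\sqrt b)^2}{1-\rho^2},&\rho^2b\le a\le b/\rho^2,\\[6pt] a-b,&a\ge b/\rho^2.\end{cases}
$$
*If $a<\rho^2b$, then $\liminf_n\mathcal E_n^{\rm cens}>0$.*

The upper bounds here come from Theorems 1 and 2, so neither theorem can be improved by a power of $n$ anywhere in this range. The proof is in Appendix B.

## 4 Applications to specific types of structure

Since $r\ge(2n)^{-1/2}$, Theorem 2 is informative at $c=1/n$ only when $\rho^2<1/2$. For the structures studied in [14], we can remove this restriction by counting the level sets of the weights. The proofs for this section are in Appendix C.

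For $x\in\mathcal Q_{\rm inv}$, write $S_v(x)=\{i:x_i>v\}$. Say that $\mathcal Q\subseteq[\epsilon,1]^n$ has *level-set entropy at most $\mathsf H$* if some probability distribution $\pi$ on the subsets of $[n]$ satisfies
$$
\int_0^{1/\epsilon}\log\frac1{\pi(S_v(x))}\,dv\le\mathsf H\quad\text{for all }x\in\mathcal Q_{\rm inv}.
$$

**Theorem 4.** *In the setting of Theorem 2, suppose that $\mathcal Q$ has level-set entropy at most $\mathsf H$. Put $\zeta=((\mathsf H+1)/n)^\theta(\alpha c)^{-\beta}$. Then*
$$
\mathrm{FDR}\le\alpha\big[1+C(\zeta+\sqrt\zeta)\big]+\Pr(0<\widehat k<cn).
$$
*In particular, fix $\alpha,\tau,\epsilon,\kappa,\rho$ and $\delta\in(0,1-\rho^2)$. If $\mathsf H\le n^{1-\rho^2-\delta}$, then $\mathrm{FDR}\le\alpha+O(n^{-\delta'})$ for some $\delta'>0$, with no assumption on $\widehat k$.*

**Lemma 1.** *The following bounds on level-set entropy hold for classes in $[\epsilon,1]^n$.*

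- *Ordered structure: for nondecreasing $q$, we may take $\mathsf H=\epsilon^{-1}\log(n+1)$.*
- *Group structure: for $q$ constant on each of $d$ fixed groups, we may take $\mathsf H=\epsilon^{-1}d\log2$.*
- *Low total variation: for $\sum_{(i,j)\in E}|q_i-q_j|\le m$ on a connected graph with edge set $E$, we may take $\mathsf H=\epsilon^{-1}\log4+\epsilon^{-2}m\log(2|E|)$.*

Thus ordered SABHA has $\mathrm{FDR}\le\alpha+o(1)$ uniformly over signals, for every bounded condition number. The same holds for the other two structures when $d$ or $m$ is at most $n^{1-\rho^2-\delta}$. The analysis in [14] requires $\widehat k\gg\sqrt{n\log n}$ even in the ordered case.

## 5 Proof of false discovery control

### 5.1 Complexity of a set under dependence

The proof of (1) passes through a bound on $\ell_\infty$ covering numbers [14, Lemma 5]. As stated in the arXiv text, that bound fails for $\{\mathbf 1_S:|S|\le\sqrt n\}$. This set has Rademacher complexity at most $n^{-1/2}$, but its log covering number at scale $1/4$ has order $\sqrt n\log n$. We instead prove a contraction inequality.

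For $\lambda\ge1$, call random elements $(Y_i)_{i\in T}$ *$\lambda$-decoupled* if
$$
\mathbb E\prod_ih_i(Y_i)\le\prod_i\big(\mathbb E\,h_i(Y_i)^\lambda\big)^{1/\lambda}
$$
for all measurable $h_i\ge0$. Let $w(\mathcal A)=\mathbb E\sup_{x\in\mathcal A}\langle x,G\rangle$, where $G$ is standard Gaussian. We use three published results.

- **Chen, Dafnis and Paouris [6, Theorem 1].** Jointly Gaussian standard normal variables whose correlation matrix is $\preceq\lambda I$ are $\lambda$-decoupled.
- **Bednorz and Latała [3, Theorem 1.1].** Every bounded $\mathcal A\subseteq\mathbb R^n$ lies in a sum $\mathcal A_1+\mathcal A_2$ such that $\sup_{u\in\mathcal A_1}\|u\|_1$ and $w(\mathcal A_2)$ are both at most $C\,\mathbb E\sup_{x\in\mathcal A}\langle x,\xi\rangle$.
- **Talagrand's comparison theorem [17].** If $\mathbb Ee^{\nu(\Gamma(v)-\Gamma(v'))}\le e^{\nu^2L^2\|v-v'\|_2^2/2}$ for all $\nu\in\mathbb R$ and $v,v'\in\mathcal A$, then $\mathbb E\sup_{v,v'\in\mathcal A}|\Gamma(v)-\Gamma(v')|\le CL\,w(\mathcal A)$.

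In Sections 5.1 and 5.2, $C$ denotes a universal constant.

**Lemma 2.** *Let $T\subseteq[n]$ and let $(Y_i)_{i\in T}$ be $\lambda$-decoupled. Suppose that $g_i(y)=g_i(y,Y_i)$ is $M$-Lipschitz in $y\in\mathbb R$, with $g_i(0)=0$. Then for every $\mathcal A\subseteq\mathbb R^n$,*
$$
\mathbb E\sup_{x\in\mathcal A}\Big|\sum_{i\in T}\big(g_i(x_i)-\mathbb Eg_i(x_i)\big)\Big|\le C\sqrt\lambda\,Mn\,\mathrm{Rad}(\mathcal A).
$$

*Proof.* Denote the sum by $\Gamma(x)$, and assume that $\mathcal A$ is bounded. Decompose $\mathcal A\cup\{0\}\subseteq\mathcal A_1+\mathcal A_2$ as above. Write $x=u+v$ and $0=u'+v'$ accordingly. Since $\Gamma(0)=0$,
$$
|\Gamma(x)|\le2M(\|u\|_1+\|u'\|_1)+|\Gamma(v)-\Gamma(v')|.
$$
The first term is at most $CMn\,\mathrm{Rad}(\mathcal A)$. Decoupling and Hoeffding's lemma give
$$
\mathbb Ee^{\nu(\Gamma(v)-\Gamma(v'))}\le e^{\lambda\nu^2M^2\|v-v'\|_2^2/2}.
$$
Talagrand's theorem on $\mathcal A_2$ therefore bounds the second term. □

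### 5.2 Proof of Theorem 1

As in [14], we separate the total weight of the nulls from a fluctuation term.

**The total weight of the nulls** If $\widehat x=\mathbf 1_n$, then $\sum_{i\in\mathcal H_0}\widehat x_i\le n$. Otherwise, (2) and $\Pr(P_i>\tau)\ge1-\tau$ give
$$
\sum_{i\in\mathcal H_0}\widehat x_i\le n+\frac1{1-\tau}\sup_{x\in\mathcal Q_{\rm inv}}\Big|\sum_{i\in\mathcal H_0}x_i\big(\mathbb 1\{P_i>\tau\}-\Pr(P_i>\tau)\big)\Big|.
$$
Lemma 2 with $g_i(y)=y\mathbb 1\{P_i>\tau\}$ yields
$$
\frac1n\mathbb E\sum_{i\in\mathcal H_0}\widehat x_i\le1+\frac{C\sqrt\lambda\,r}{1-\tau}.\tag{7}
$$

**The fluctuation term** Put $t_0=\alpha c$. For random functions $F=(F_i)_{i\in T}$, define
$$
\Delta(F)=\sup_{t\in[t_0,\alpha],\ x\in\mathcal Q_{\rm inv}}\Big(\frac1{nt}\sum_{i\in T}\big(F_i(tx_i)-tx_i\big)\Big)_+.
$$
Define $\Delta_s(F)$ in the same way with $t\in[s,2s]$. Then $\Delta(F)\le\sum_s\Delta_s(F)$, where all sums over $s$ run through $t_0,2t_0,4t_0,\dots$.

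Take $T=\mathcal H_0$ and $F_i(u)=\mathbb 1\{P_i\le u\}$. On $\{\widehat k\ge cn\}$,
$$
\mathrm{FDP}\le\alpha\Big[\frac1n\sum_{i\in\mathcal H_0}\widehat x_i+\Delta(F)\Big].
$$
For $h>0$, let $\psi_i(y)=\min\{1,(1+(y-P_i)/h)_+\}$ and $g_i=\psi_i-\psi_i(0)$. Since $F_i(y)\le\psi_i(y)\le F_i(y+h)$, we have $\mathbb E\psi_i(0)\le h$, and for $y\ge0$,
$$
F_i(y)-y\le\psi_i(0)+h+g_i(y)-\mathbb Eg_i(y).
$$
The set $\{tx:t\in[s,2s],x\in\mathcal Q_{\rm inv}\}$ has Rademacher complexity $2sr$. Lemma 2 with $M=1/h$ gives
$$
\mathbb E\Delta_s(F)\le2h/s+C\sqrt\lambda\,r/h.
$$
Choose $h=(\sqrt\lambda\,rs)^{1/2}$ and sum over $s$ to obtain $\mathbb E\Delta(F)\le C(\sqrt\lambda\,r/t_0)^{1/2}$.

If $\sqrt\lambda\,r\le1/t_0$, then $\sqrt\lambda\,r\le(\sqrt\lambda\,r/t_0)^{1/2}$. The theorem now follows from (7), bounding the FDP by one on $\{0<\widehat k<cn\}$. If $\sqrt\lambda\,r>1/t_0$, the claimed bound exceeds one. □

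### 5.3 Proof of Theorem 2

From now on, $C$ may depend on $\tau,\epsilon,\kappa,\rho,\theta,\beta$. Put $B=1/\epsilon$ and $p=1/(1-\theta)\in(1,\infty]$. For a random variable, $\|\cdot\|_p$ is its $L^p$ norm.

Suppose first that $\theta<1$. Decreasing $\beta$ strengthens the claim, so we may assume that
$$
\beta=\frac{\theta\rho_1^2}{1-\theta+\theta\rho_1^2}\quad\text{for some }\rho_1\in(\rho,1).
$$
If $\theta=1$, take $\rho_1=(1+\rho)/2$; the same formula then gives $\beta=1$. In both cases, put $\sigma^2=1-\rho_1^2$.

#### 5.3.1 Reduction to conditionally independent blocks

We use the paving theorem of Marcus, Spielman and Srivastava [15, Theorem 6.1]. For every $\delta>0$, the indices of any symmetric matrix $A$ with zero diagonal can be partitioned into at most $J(\delta)$ sets $T$ with $\|A_{TT}\|\le\delta\|A\|$. The number $J(\delta)$ does not depend on the dimension.

Apply this to the off-diagonal part of $(\Sigma^{-1})_{\mathcal H_0,\mathcal H_0}$, which has norm at most $\kappa$. Choose $\delta$ so that $\delta\kappa=\sigma^{-2}-(1-\rho^2)^{-1}$. By (6), this partitions $\mathcal H_0$ into at most $C$ blocks $T$ with $(\Sigma^{-1})_{TT}\preceq\sigma^{-2}I$. Equivalently, $\operatorname{Cov}(Z_T\mid Z_{T^c})\succeq\sigma^2I$.

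Fix one block $T$. Splitting off independent noise, as in Barber and Kolar [1, Lemma 4.5], we may write
$$
Z_i=W_i+\sigma G_i\quad(i\in T),\qquad Z_i=W_i\quad(i\notin T).
$$
Here $W$ is centered Gaussian, and the $G_i$ are independent standard normals, independent of $W$. For $i\in T$, the variance of $W_i$ is $\rho_1^2$.

The pairs $Y_i=(W_i,G_i)$, $i\in T$, are $\lambda'$-decoupled with $\lambda'=\kappa/\rho_1^2$. To see this, integrate out the $G_i$, apply [6] to $W_T/\rho_1$, and use Jensen's inequality.

Let $\mathcal G$ be generated by $W$ and $(P_i\mathbb 1\{P_i>\tau\})_{i\in[n]}$. Given $\mathcal G$, the weights $\widehat x$ are fixed by (3), as are the p-values outside $T$. The p-values in $T$ are conditionally independent, because each censored value involves at most one $G_i$.

No rejection threshold exceeds $\bar u=\tau\wedge\alpha B$. For $i\in T$, define
$$
F_i(u)=\Pr(P_i\le u\wedge\bar u\mid\mathcal G)=\int_0^u\ell_i(v)\,dv.
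$$
The conditional density $\ell_i$ depends only on $W_i$ and $\mathbb 1\{P_i\le\tau\}$, so it is a function of $Y_i$. The next lemma is proved in Appendix A.

**Lemma 3.** *For all $i\in T$ and $u>0$,*
$$
\mathbb EF_i(u)\le u,\qquad\|\ell_i(u)\|_p\le Cu^{-\beta},\qquad\|F_i(u)\|_p\le Cu^{1-\beta}.\tag{8}
$$

#### 5.3.2 Uniformity over the weights

**Lemma 4.** *Let $F_i(u)=\int_0^u\ell_i$, $i\in T$, be any family satisfying (8), where $\ell_i\ge0$ depends only on $Y_i$. Then $\mathbb E\Delta(F)\le Cr^\theta t_0^{-\beta}$.*

*Proof.* Fix a scale $s$. Put $\bar\ell_i(u)=F_i(s)/s$ for $u\le s$, and $\bar\ell_i(u)=\ell_i(u)$ for $u>s$. Then $F_i(y)=\int_0^y\bar\ell_i$ for $y\ge s$. By (8), there is a constant $C_1$ with $\|\bar\ell_i(u)\|_p\le C_1s^{-\beta}$ for every $u$. For any $\delta>0$,
$$
M=C_1s^{-\beta}\delta^{\theta-1}\quad\Longrightarrow\quad\mathbb E(\bar\ell_i(u)-M)_+\le C_1s^{-\beta}\delta^\theta.\tag{9}
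$$
For $p<\infty$, this follows from $(y-M)_+\le M^{1-p}y^p$. For $p=\infty$, the expectation is zero.

Take $\delta=r$ and $g_i(y)=\int_0^{y_+}(\bar\ell_i\wedge M)$. For $y\in[s,2sB]$ we have $\mathbb Eg_i(y)\le y$, and hence
$$
F_i(y)-y\le g_i(y)-\mathbb Eg_i(y)+\int_0^{2sB}(\bar\ell_i-M)_+.
$$
Every argument $tx_i$ in $\Delta_s(F)$ lies in this interval. Lemma 2 and (9) give
$$
\mathbb E\Delta_s(F)\le CMr+Cs^{-\beta}r^\theta\le Cs^{-\beta}r^\theta.
$$
Since $\beta>0$, summing over $s$ proves the claim. □

#### 5.3.3 Bounding the contribution of one block

Lemma 4 shows that the conditional p-values are nearly valid on average. This is not enough by itself: with independent p-values that are valid on average, BH can exceed its level by a constant factor (Barber and Samworth [2]).

We treat large and small rejection counts separately, a division also used by Wei [18, Theorem 3.3]. For small counts, we reweight onto events where the leave-one-out counts all take a common value.

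Put $\eta=n^{-\theta}t_0^{-\beta}$. Let $t_*=n^{-(1-\theta)/(1-\beta)}$ if $\theta<1$, and $t_*=0$ if $\theta=1$. Define
$$
K=\frac{nt_*}\alpha,\qquad E_i=\{F_i(t_*B)>1/2\},\qquad\omega_i=\mathbb 1_{E_i^c}\,\frac{\mathbb 1\{P_i>(t_*B)\wedge\bar u\}}{1-F_i(t_*B)},
$$
with $\omega_i=0$ on $E_i$. Then $\omega_i\in[0,2]$ is a function of $Y_i$, and $\mathbb E[\omega_i\mid\mathcal G]=\mathbb 1_{E_i^c}$. It follows that $F_i^*=\omega_iF_i$ also satisfies the assumptions of Lemma 4.

Let $V(k)$ be the number of indices in $T$ counted by $N(k)$.

**Lemma 5.** *We have*
$$
\mathbb E\Big[\frac{V(\widehat k)}{\widehat k};\ \widehat k\ge cn\Big]\le\alpha\Big[\frac1n\mathbb E\sum_{i\in T}\widehat x_i+\mathbb E\Delta(F)+\mathbb E\Delta(F^*)+C(\eta+\sqrt\eta)\Big].
$$

*Proof.* Write $A=n^{-1}\sum_{i\in T}\widehat x_i$.

**Large counts** Put $\bar V(k)=\mathbb E[V(k)\mid\mathcal G]=\sum_{i\in T}F_i(t(k)\widehat x_i)$ and $K_1=K\vee cn$. On $\{\widehat k>K,\ \widehat k\ge cn\}$,
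$$
\frac{V(\widehat k)}{\widehat k}\le\alpha(A+\Delta(F))+\max_{K_1\le k\le n}\frac{|V(k)-\bar V(k)|}k.\tag{10}
$$
Given $\mathcal G$, the process $V$ is a sum of independent indicators, each nondecreasing in $k$. After symmetrization and conditioning on the p-values, its values for $k\le k'$ are partial sums of $V(k')$ independent signs. Doob's $L^2$ inequality gives
$$
\mathbb E\max_{k\le k'}|V(k)-\bar V(k)|\le4\sqrt{\mathbb EV(k')}\le4\sqrt{\alpha Bk'}.
$$
Sum over the ranges $2^jK_1\le k\le2^{j+1}K_1$. The expected maximum in (10) is then at most $C\sqrt{\alpha/K_1}=C\alpha(n\bar t)^{-1/2}$, where $\bar t=t_*\vee t_0$.

If $\theta<1$, then $n^{\theta-1}=t_*^{1-\beta}\le\bar t^{\,1-\beta}$, so $(n\bar t)^{-1}\le n^{-\theta}\bar t^{-\beta}\le\eta$. If $\theta=1$, then $(n\bar t)^{-1}=\eta$. Large counts therefore contribute at most
$$
\alpha\big(\mathbb E[A;\widehat k>K]+\mathbb E\Delta(F)+C\sqrt\eta\big).\tag{11}
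$$

**Small counts** Let $I=[n]\cap[cn,K]$. We may assume that $I$ is nonempty, which implies $\theta<1$. Let $N_{-i}(k)$ be the count $N(k)$ with index $i$ omitted, keeping the same weights $\widehat x$. Define
$$
k_i=\max\{k\in[n]:1+N_{-i}(k)\ge k\}\ \ge\ \widehat k.
$$
Once index $i$ is counted, $1+N_{-i}$ and $N$ agree at all larger arguments. This gives the usual leave-one-out identity [8]:
$$
i\text{ is rejected}\iff P_i\le(t(k_i)\widehat x_i)\wedge\tau,\quad\text{and in that case }\widehat k=k_i.\tag{12}
$$
Given $\mathcal G$, the count $k_i$ is independent of $P_i$. Hence
$$
\mathbb E\Big[\frac{V(\widehat k)}{\widehat k};\widehat k\in I\Big]=\sum_{i\in T}\mathbb ER_i,\qquad R_i=\mathbb 1\{k_i\in I\}\frac{F_i(t(k_i)\widehat x_i)}{k_i}.
$$
The same conditional independence gives $\mathbb ER_i=\mathbb E[\omega_iR_i]+\mathbb E[\mathbb 1_{E_i}R_i]$.

Suppose that $\omega_i>0$ and $k_i\in I$. Then $i$ is not counted in $N(k)$ for any $k\le K\wedge n$. Consequently $\widehat k\le k_i\le K$, and
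$$
k_i=k^+:=\max\{k\in[n]:k\le K,\ 1+N(k)\ge k\}.
$$
The value $k^+$ does not depend on $i$. Therefore
$$
\sum_{i\in T}\omega_iR_i\le\mathbb 1\{\widehat k\le K,\ k^+\in I\}\sum_{i\in T}\frac{F_i^*(t(k^+)\widehat x_i)}{k^+}\le\alpha\mathbb 1\{\widehat k\le K\}\big(A+\Delta(F^*)\big).
$$

For the remaining terms, (8) and Markov's inequality give $\Pr(E_i)\le Ct_*^{(1-\beta)p}=C/n$. Also,
$$
\|R_i\|_p\le\frac\alpha n\sum_s\frac{\|F_i(2sB)\|_p}s\le\frac{C\alpha}n\,t_0^{-\beta}.
$$
Since $1-1/p=\theta$, Hölder's inequality yields $\sum_i\mathbb E[\mathbb 1_{E_i}R_i]\le C\alpha\eta$. Small counts thus contribute at most
$$
\alpha\big(\mathbb E[A;\widehat k\le K]+\mathbb E\Delta(F^*)+C\eta\big).
$$
Adding (11) proves the lemma. □

#### 5.3.4 Combining the bounds

Sum Lemma 5 over the blocks, and apply Lemma 4 and (7) with $\lambda\le\kappa$. This gives
$$
\mathrm{FDR}\le\alpha\big[1+C(r+r^\theta t_0^{-\beta}+\eta+\sqrt\eta)\big]+\Pr(0<\widehat k<cn).
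$$
Since $(2n)^{-1/2}\le r\le B$ and $t_0\le1$, each of $r$, $\eta$ and $\sqrt\eta$ is at most $Cr^\theta t_0^{-\beta}$. This proves Theorem 2. □

## 6 Discussion

Censoring continues to limit overfitting when the p-values are dependent, and the multiple correlation $\rho$ measures how well it does so. With $k$ discoveries, censoring raises the critical complexity from $k/n$ to $(k/n)^{\rho^2}$, on the polynomial scale.

Our results concern rates. The constants come from majorizing measures and paving, so they do not give a practical correction to the nominal level. It remains open to find usable constants, and to determine the $n^{o(1)}$ factors in Theorem 3.

## A Proof of Lemma 3

The first bound in (8) follows from (4). If $\theta<1$, then $\beta<1$, and the third bound follows from the second by Minkowski's inequality. If $\theta=1$, the third bound follows from $F_i\le1$.

It remains to bound $\ell_i(u)$, which vanishes for $u>\bar u$. Fix $u\le\bar u$ and drop the index $i$.

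**One-sided tests** Let $\phi$ be the standard normal density, and put
$$
z=\bar\Phi^{-1}(u),\quad z_\tau=\bar\Phi^{-1}(\tau),\quad y=\frac{z_\tau-\mu-W}\sigma,\quad d=\frac{z-z_\tau}\sigma\ge0.
$$
Given $W$, the density of $P$ at $u$ is $L=\phi(y+d)/(\sigma\phi(z))$, and $\Pr(P\le\tau\mid W)=\bar\Phi(y)$. Thus
$$
\ell(u)=\mathbb 1\{P\le\tau\}\,L/\bar\Phi(y).
$$

On $\{y\le0\}$ we have $\ell(u)\le2L$. For $p<\infty$, integration over $W\sim\mathcal N(0,\rho_1^2)$ gives
$$
\mathbb EL^p=\frac{\sigma^{1-p}}{\sqrt{\sigma^2+p\rho_1^2}}\exp\Big(\frac{pz^2}2-\frac{p(z-\mu)^2}{2(\sigma^2+p\rho_1^2)}\Big).
$$
Since $(\sigma^2+p\rho_1^2)^{-1}=1-\beta$, we obtain
$$
\|L\|_p\le\sigma^{-1}\exp\big(z^2/2-(1-\beta)(z-\mu)^2/2\big).
$$
For $p=\infty$ and $\beta=1$, this bound holds directly. If $z\ge0$, then $(z-\mu)^2\ge z^2$ and $u\le e^{-z^2/2}$, so $\|L\|_p\le\sigma^{-1}u^{-\beta}$. If $z<0$, then $z^2\le z_\tau^2$, so $\|L\|_p\le C$.

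On $\{y>0\}$, use the inequality $\phi(y)/\bar\Phi(y)\le1+y$. Because $\sigma<1$, the ratio $e^{-d^2/2}/\phi(z)$ is bounded in $z$. Hence
$$
\ell(u)\le C\,\mathbb 1\{P\le\tau\}(1+y)e^{-yd}.
$$
If $p<\infty$, the contribution to $\mathbb E\ell(u)^p$ is at most $C\sup_{y>0}\bar\Phi(y)(1+y)^p<\infty$. If $p=\infty$, then $u\le\alpha B\le\tau/2$. In that case $d$ is bounded away from zero, and the right side is bounded. This proves the one-sided case.

**Two-sided tests** Put $P^\pm=\bar\Phi(\pm Z)$. Given $W$, let $L_\pm$ be the density of $P^\pm$ at $u/2$, and let $\pi_\pm=\Pr(P^\pm\le\tau/2\mid W)$. For $p<\infty$, convexity gives
$$
\mathbb E[\ell(u)^p\mid W]=(\pi_++\pi_-)^{1-p}\Big(\frac{L_++L_-}2\Big)^p\le\frac12\sum_\pm\pi_\pm^{1-p}L_\pm^p.
$$
For $p=\infty$, use $\ell(u)\le\max_\pm L_\pm/\pi_\pm$. In both cases, the one-sided bound with $(u/2,\tau/2)$ in place of $(u,\tau)$ completes the proof. □

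## B Proof of Theorem 3

### B.1 Upper bounds

Take $c=n^{-b}$. Theorem 1 and $\mathrm{FDR}\le1$ give the upper bound on $\mathcal E_n$.

For Theorem 2, substitute $y=1-\theta(1-\rho^2)\in(\rho^2,1)$. The supremum of the attainable exponents is
$$
\sup_{0<\theta<1}\Big(\theta a-\frac{\theta\rho^2b}{1-\theta+\theta\rho^2}\Big)=\sup_{\rho^2<y<1}\frac{a+\rho^2b-ay-\rho^2b/y}{1-\rho^2}=\gamma.
$$
The last equality follows by projecting the maximizer $y=\rho\sqrt{b/a}$ onto $[\rho^2,1]$.

### B.2 A common construction

Let $n$ be large. Take $n_0=\lfloor n/2\rfloor$ independent nulls $P_i=\bar\Phi(Z_i)$, and $n_1=\lceil n^{1-b}\rceil$ non-nulls equal to zero. This ensures $\widehat k\ge n^{1-b}$. The remaining non-nulls equal $1/2$ unless stated otherwise. They always have weight one and values in $\{1/2,1\}$, so they are never counted in $N(k)$.

Put
$$
\delta=8\big(\sqrt{n\log n}+n^{1-a}\big)/n=n^{-a+o(1)},\qquad x_0=2-\delta.
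$$
Let $x^0$ equal $x_0$ on the nulls and one elsewhere. For $d\in(0,1]$ and $s\ge\sqrt n$, take
$$
\mathcal Q_{\rm inv}=\{\mathbf 1_n\}\cup\{x^0+d\mathbf 1_S:S\subseteq\mathcal H_0,\ |S|\le s\}\subseteq[1,3]^n.
$$
Then $r\le3/\sqrt n+ds/n$.

Each construction below specifies a random set $S$. We use $\widehat x=x^0+d\mathbf 1_S$ if this choice satisfies (2), and $\widehat x=\mathbf 1_n$ otherwise. By Hoeffding's inequality, with probability $1-o(1/n)$ at most $n/4+\sqrt{n\log n}$ nulls exceed $1/2$. On this event,
$$
x_0\sum_{i\in\mathcal H_0}\mathbb 1\{P_i>1/2\}\le n/2-2n^{1-a}.\tag{13}
$$
We will check that the fallback has probability $o(1/n)$, using the bound $\Pr(X\ge v)\le(e\,\mathbb EX/v)^v$ for binomial $X$. It then suffices to compute the FDR without the fallback.

### B.3 Censored weights

Take $d=1$ and $s=n^{1-a}$, so that $r\le4n^{-a}$. Put $a'=a\wedge(b/\rho^2)$ and $w=\sqrt{2a'\log n}$. Choose $J\subseteq\mathcal H_0$ with $|J|=\lfloor n^{1-a+a'}/4\rfloor$.

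Pair each $i\in J$ with its own index $i'$ among the remaining non-nulls. Let $\operatorname{Corr}(Z_i,Z_{i'})=-\rho$, and let all other correlations be zero. The condition number is $(1+\rho)/(1-\rho)=\kappa$. Set $P_{i'}=1$ if $Z_{i'}<-w$, and $P_{i'}=1/2$ otherwise. Take
$$
S=\{i\in J:P_{i'}=1\}.
$$
The resulting weights satisfy (3). Since $\mathbb E|S|\le s/4$, we have $|S|\le s$ with probability $1-o(1/n)$. The partners and the extra weights add at most $2|S|$ to the left side of (13). The fallback therefore has probability $o(1/n)$.

Without the fallback, $k_i$ is independent of $Z_i$, and of $(Z_i,Z_{i'})$ when $i\in J$. All thresholds are at most $3\alpha<\tau$. By (12), the FDR equals
$$
\frac{\alpha x_0n_0}n+\sum_{i\in J}\mathbb E\frac{h(t(k_i))}{k_i},\qquad h(t)=\Pr\big(Z_{i'}<-w,\ tx_0<P_i\le t(x_0+1)\big).\tag{14}
$$
Conditioning on $Z_i$ gives
$$
h(t)\ge t\,\bar\Phi\Big(\frac{w-\rho\,\bar\Phi^{-1}(3t)}{\sqrt{1-\rho^2}}\Big).
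$$

Let $N_0(u)$ count the null p-values that are at most $u$. If $k_i>2(n_1+1)$, then $N_0(3t(k_i))\ge k_i/2$, and so
$$
\sup_u\frac{N_0(u)}{n_0u}\ge\frac1{3\alpha}\ge4.
$$
The ratio is a reverse martingale with mean one, so this event has probability at most $1/4$. Off this event, $\bar\Phi^{-1}(3t(k_i))\ge(1-o(1))\sqrt{2b\log n}$. The sum in (14) is thus at least
$$
\frac{3\alpha|J|}{4n}\,\bar\Phi\Big(\frac{(\sqrt{a'}-\rho\sqrt b+o(1))\sqrt{2\log n}}{\sqrt{1-\rho^2}}\Big)=n^{-\gamma+o(1)}.\tag{15}
$$

The first term in (14) is $\alpha-O(\delta)$. This loss is negligible because $\gamma<a$. That inequality is immediate in the two outer ranges, and in the middle range $\sqrt b\ge\rho\sqrt a$ gives $\gamma\le(1-\rho^2)a$.

Finally, if $a<\rho^2b$, the left side of (15) tends to $3\alpha/16$. This proves both lower bounds on $\mathcal E_n^{\rm cens}$.

### B.4 Arbitrary weights

Increasing $b$ enlarges the family that defines $\mathcal E_n$, so it suffices to treat $b\le a$. Take $\Sigma=I$, $d=n^{-(a-b)/2}$ and $s=n_1d$. Then $n_1\ge s\ge\sqrt n$ and $r\le5n^{-a}$.

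Let $\widetilde k$ be the rejection count for the fixed weights $x^0+d\mathbf 1_{\mathcal H_0}$. Take
$$
S=\{i\in\mathcal H_0:t(\widetilde k)x_0<P_i\le t(\widetilde k)(x_0+d)\}.
$$
Lowering the weights to $x^0+d\mathbf 1_S$ preserves the set counted at $\widetilde k$ and increases no other count. The rejections are therefore unchanged. By (12), the FDR without the fallback is
$$
\alpha(x_0+d)n_0/n=\alpha+\alpha d/2-O(\delta)=\alpha+n^{-(a-b)/2+o(1)}.
$$

It remains to bound the probability of the fallback. If $\widetilde k=k>2n_1$, then $N_0(3t(k))\ge k/2$, while this count has mean at most $k/8$. For each fixed $k\le2n_1$, the number of nulls in $(t(k)x_0,t(k)(x_0+d)]$ has mean at most $s/12$. The binomial bound and a union bound over $k$ give $\Pr(|S|>s)=o(1/n)$.

Every p-value in $S$ is below $\tau$, so the extra weights add nothing to (13). The fallback again has probability $o(1/n)$. □

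## C Calculations for the applications

### C.1 Proof of Theorem 4

Let $F$ be either of the two families in Lemma 5, and fix a scale $s$. Use $\bar\ell_i$ and $M$ from (9), now with $\delta=(\mathsf H+1)/n$. Put
$$
\zeta_s=\delta^\theta s^{-\beta},\qquad h=1\wedge\sqrt{\zeta_s},\qquad\nu=\frac h{\lambda'M}.
$$
For $S\subseteq[n]$, define
$$
X_S(u)=\sum_{i\in S\cap T}\big[(\bar\ell_i(u)\wedge M)-(1+h)\mathbb E\bar\ell_i(u)\big].
$$
For $y\in[0,M]$ we have $e^{hy/M}\le1+h(1+h)y/M$. Decoupling therefore gives $\mathbb Ee^{\nu X_S(u)}\le1$. It follows that
$$
D(u):=\max_S\big(\nu X_S(u)+\log\pi(S)\big)_+\le\sum_S\pi(S)e^{\nu X_S(u)}
$$
has mean at most one.

For $t\in[s,2s]$ and $x\in\mathcal Q_{\rm inv}$, integration over level sets gives
$$
\begin{aligned}
\frac1t\sum_{i\in T}F_i(tx_i)&=\int_0^B\sum_{i\in S_v(x)\cap T}\bar\ell_i(tv)\,dv\\
&\le(1+h)\sum_{i\in T}x_i+\frac{\mathsf H}\nu+\frac1s\int_0^{2sB}\Big[\frac{D(u)}\nu+\sum_{i\in T}(\bar\ell_i(u)-M)_+\Big]du.
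\end{aligned}
$$
By (9) and $M\delta=C_1\zeta_s$,
$$
\mathbb E\Delta_s(F)\le hB+\frac{\lambda'M(\mathsf H+2B)}{hn}+C\zeta_s\le C(\zeta_s+\sqrt{\zeta_s}).
$$
Summing over $s$ gives $\mathbb E\Delta(F)\le C(\zeta+\sqrt\zeta)$.

We also need to bound $r$ in (7). Now take $\nu=\sqrt\delta$. By Hoeffding's lemma, the variable
$$
\max_S\Big(\nu\Big|\sum_{i\in S}\xi_i\Big|-\frac{\nu^2n}2+\log\pi(S)\Big)_+
$$
has mean at most two. Integration over level sets gives $nr\le B\nu n/2+(\mathsf H+2B)/\nu$. Together with $r\le B$, this yields $r\le C(1\wedge\sqrt\delta)\le C\sqrt\zeta$.

Since $\eta\le\zeta$, summing Lemma 5 over the blocks and applying (7) proves the first claim.

For the second claim, let $\delta$ be as in the statement and take $c=1/n$. For small enough $\theta$, we can choose an admissible $\beta<\theta(\rho^2+\delta)$. Then $\zeta=O(n^{\beta-\theta(\rho^2+\delta)})$, which is a negative power of $n$. □

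### C.2 Proof of Lemma 1

For ordered weights, each level set is one of the $n+1$ initial segments of $[n]$. For grouped weights, it is one of the $2^d$ unions of groups. In each case, take $\pi$ uniform on these sets.

For total variation, let $\partial S$ be the set of edges with exactly one endpoint in $S$. In a connected graph, $\partial S$ determines $S$ up to complementation. At most $2|E|^j$ sets therefore have $|\partial S|=j$, and the distribution $\pi(S)\propto(2|E|)^{-|\partial S|}$ has normalizing constant at most $4$. Hence
$$
\log\frac1{\pi(S)}\le\log4+|\partial S|\log(2|E|).
$$
The claim follows by integrating this bound, since
$$
\int_0^B|\partial S_v(x)|\,dv=\sum_{(i,j)\in E}|x_i-x_j|\le\epsilon^{-2}m.\qquad\square
$$
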